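# Online Location Trace Privacy: A Short Proof of the Markov Bounds for a Common Past

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Li, Tandon and Li bounded the online privacy-utility tradeoff of a finite Markov location trace by two sums of optimization problems with one step of memory. Each problem depends on the release rules used before it, and their proof compares the problems for a common choice of these rules. We prove this theorem with a single chain of four relations. The chain uses the mobility model once and the Markov release restriction once. It also covers online mechanisms that depend on the entire history. We then examine the role of the common past. The lower bound does not need it, and holds even for offline release. The upper bound does need it: if each sum is evaluated along its own stage-by-stage minimizers, the inequality fails for a trace of length four with a 0–1 distortion function. Evaluated along its own minimizers, the upper sum still bounds the jointly optimized online leakage.**

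***Index Terms*—Location trace privacy, online release, mutual information, chain rule, conditional rate-distortion function.**

## I. Introduction

A user of a location-based service can protect herself by reporting perturbed locations. Her successive locations are correlated, so a Location Privacy Protection Mechanism (LPPM) should be judged by what it reveals about the whole trace. Zhang, Li, Tandon and Li [1] measure this leakage by mutual information and minimize it, one timestamp at a time, under distortion constraints. The size of these problems grows exponentially with the length of the trace. Their main theorem [1, Theorem 1] places the resulting tradeoff between two sums of problems that involve only four locations each.

This paper gives a simpler proof of that theorem. The idea is that an observer who knows more of the history learns less about it from the next report. We compare the actual service provider with two other observers. One also knows the past true locations, and the other remembers only the last report. This comparison needs no Markov assumption. The mobility model then turns the first observer's leakage into the lower bound, and the release restriction turns the second observer's leakage into the upper bound.

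### A. Related work

The only earlier proof known to us is in [1, Appendix B]. It treats the two bounds separately, each by expanding the leakage into conditional entropies of the released location. Its two entropy comparisons resemble Birch's bounds for functions of Markov chains [2]. For the lower bound, it combines the mobility model with the release restriction to derive a further conditional independence for the released locations (step (h) there). That property can fail for mechanisms with longer memory.

Erdemir, Dragotti and Gündüz [3], [4] optimize over the whole horizon and use the mechanism of [1] as a numerical benchmark. They show that a mechanism needs only the last two true locations, provided that it keeps all past reports. To do so they replace a release rule by one of its conditional marginals [3, Lemma 2]. We use the same device to handle unrestricted mechanisms.

Our other tools are also standard. The online leakage is Massey's directed information [5]. Amblard and Michel [6] split each of its terms into a transfer entropy and an instantaneous information exchange. The latter is the leakage to our better-informed observer. The offline lower bound in Theorem 2 is a finite-horizon form of Gray's method of bounding by conditional rate-distortion functions [7]. We claim none of these tools as new.

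### B. Contributions

- We prove [1, Theorem 1] with the three sums evaluated against a common past, as they are in the original proof. That proof has two chains with nine relations in all, and it relies on the release restriction in four of them. Ours has one chain with four relations and relies on the restriction in one. The upper half condenses the original argument. The lower half expands the leakage in the true location instead of the released one. This eliminates step (h) and extends the lower bound to arbitrary online mechanisms.
- We identify the lower bound as a sum of conditional rate-distortion functions. It is therefore independent of the past, and it also bounds the offline leakage.
- We show that the common past cannot be dropped from the upper bound for general distortion functions. The text of [1] solves each sum sequentially along its own minimizers, and under that literal reading the upper inequality is false. The guarantee for the LPPM proposed in [1] is unaffected, and we reprove it.

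Section II sets up the problem, and Section III recalls the facts we use. Section IV states the bounds, Section V gives the counterexample, and Section VI concludes. Proofs are in the Appendix. The proof of the main theorem is Appendix A, which uses nothing from the later appendices.

## II. Problem Statement

### A. Location Trace Model

The true trace $\boldsymbol L=(L_1,\dots,L_T)$ is a first-order Markov chain on a finite set of locations. The released trace $\boldsymbol U=(U_1,\dots,U_T)$ takes values in the same set. We write $\boldsymbol L^i=(L_1,\dots,L_i)$, and similarly $\boldsymbol U^i$. These tuples are empty for $i\le 0$, and $L_0,U_0$ are constants. Information is measured in bits.

### B. Online Location Release

An *online mechanism* $q$ is a sequence of conditional distributions, or *kernels*, $q_i(u_i|\boldsymbol l^i,\boldsymbol u^{i-1})$. It induces the joint law

$$p(\boldsymbol l,\boldsymbol u)=\prod_{i=1}^T p(l_i|l_{i-1})\,q_i(u_i|\boldsymbol l^i,\boldsymbol u^{i-1}). \tag{1}$$

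In particular, every online mechanism satisfies

$$p(l_i|\boldsymbol l^{i-1},\boldsymbol u^{i-1})=p(l_i|l_{i-1}). \tag{2}$$

A kernel is *Markov* if it obeys the release restriction of [1]:

$$q_i(u_i|\boldsymbol l^i,\boldsymbol u^{i-1})=q_i(u_i|l_i,l_{i-1},u_{i-1}). \tag{3}$$

### C. Privacy and Utility Metrics

The leakage of a mechanism is $I(\boldsymbol L;\boldsymbol U)$. Utility is specified by a finite nonnegative distortion function $d$ and budgets $D=(D_1,\dots,D_T)$. A kernel at timestamp $i$ is *feasible* if $\mathbb E\,d(L_i,U_i)\le D_i$. We assume $D_i\ge\mathbb E\min_u d(L_i,u)$, since otherwise no kernel is feasible. Every minimum below is then that of a continuous function on a nonempty compact set.

The lower, online and upper objectives of [1] are, respectively,

$$
\begin{aligned}
A_i&=I(L_i;U_i|L_{i-1},U_{i-1}),\\
B_i&=I(\boldsymbol L^i;U_i|\boldsymbol U^{i-1}),\\
C_i&=I(L_i,L_{i-1};U_i|U_{i-1}).
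\end{aligned}
$$

### D. Problem

The online problem is defined in [1] over all kernels, while the theorem there is stated under restriction (3). We cover both cases. Let the *admissible* kernels be either all kernels or just the Markov kernels. Every result below holds for either choice.

The objectives at timestamp $i$ are defined only after the earlier kernels have been chosen. The notation of [1] suppresses this dependence, and we display it.

***Definition 1:*** *Given an online mechanism $q$, keep $q_1,\dots,q_{i-1}$ and vary the kernel at timestamp $i$. Set*

$$a_i(q)=\min_{\substack{\text{feasible,}\\ \text{Markov}}}A_i,\qquad b_i(q)=\min_{\substack{\text{feasible,}\\ \text{admissible}}}B_i,\qquad c_i(q)=\min_{\substack{\text{feasible,}\\ \text{Markov}}}C_i.$$

*Their sums over $i=1,\dots,T$ are denoted by $\mathcal L^{\rm Markov}_{\rm lower}(D;q)$, $\mathcal L^*_{\rm online}(D;q)$ and $\mathcal L^{\rm Markov}_{\rm upper}(D;q)$. We call $q$ the past.*

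These are the sums (6), (3) and (5) of [1]. Two pasts are of special interest. We write $q^{\rm on}$ for any mechanism whose kernels successively attain $b_1,\dots,b_T$. We write $q^{\rm up}$ for any mechanism whose kernels successively attain $c_1,\dots,c_T$. The latter is the LPPM proposed in [1].

## III. Preliminaries

We use two elementary facts [8, Ch. 2]. First, conditioning does not increase entropy; equivalently, conditional mutual information is nonnegative. Second, the chain rule gives $I(X,Z;Y|S)=I(Z;Y|S)+I(X;Y|S,Z)$. Hence, for any finite random variables,

$$I(X;Y|S,Z)\le I(X,Z;Y|S). \tag{4}$$

In words, moving $Z$ from the observer's knowledge into the secret cannot decrease the leakage.

By (1), $H(\boldsymbol U|\boldsymbol L)=\sum_iH(U_i|\boldsymbol L^i,\boldsymbol U^{i-1})$. Subtracting this from $H(\boldsymbol U)=\sum_iH(U_i|\boldsymbol U^{i-1})$ gives the familiar identity

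$$I(\boldsymbol L;\boldsymbol U)=\sum_{i=1}^TB_i \tag{5}$$

for online mechanisms. It is not needed for Theorem 1.

## IV. Online Privacy-Utility Tradeoff for Location Traces

### A. Upper and Lower Bounds for a Common Past

***Theorem 1:*** **Markov Bounds on the Online Tradeoff.** *In the setting of Section II, every online mechanism $q$ satisfies $a_i(q)\le b_i(q)\le c_i(q)$ for all $i$. Consequently,*

$$\mathcal L^{\rm Markov}_{\rm lower}(D;q)\le\mathcal L^*_{\rm online}(D;q)\le\mathcal L^{\rm Markov}_{\rm upper}(D;q). \tag{6}$$

The proof is in Appendix A. When the past and the admissible kernels are Markov, this is the theorem proved in [1]. Neither restriction is required here. The same proof bounds the leakage of a fixed mechanism.

***Corollary 1:*** *If all kernels of a mechanism are Markov, then*

$$\sum_{i=1}^TA_i\le I(\boldsymbol L;\boldsymbol U)\le\sum_{i=1}^TC_i.$$

This includes [1, Corollary 2], which concerns kernels that depend only on the current location.

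### B. Bounds for Generic Release Mechanisms

Define the conditional and ordinary rate-distortion functions

$$R_i^{\rm c}=\min_{k(u_i|l_i,l_{i-1})}I(L_i;U_i|L_{i-1}),\qquad R_i=\min_{k(u_i|l_i)}I(L_i;U_i),$$

both subject to $\mathbb E\,d(L_i,U_i)\le D_i$. Neither depends on a past. Let $\mathcal L^*_{\rm offline}(D)$ be the minimum of $I(\boldsymbol L;\boldsymbol U)$ over all conditional laws $p(\boldsymbol u|\boldsymbol l)$ that meet the $T$ budgets.

***Theorem 2:*** **The Lower Bound Does Not Depend on the Past.** *In the setting of Section II, $a_i(q)=R_i^{\rm c}$ for every online mechanism $q$. We may therefore write $\mathcal L^{\rm Markov}_{\rm lower}(D)=\sum_iR_i^{\rm c}$. Moreover,*

$$\mathcal L^{\rm Markov}_{\rm lower}(D)\le\mathcal L^*_{\rm offline}(D)\le\mathcal L^*_{\rm online}(D;q^{\rm on})\le\sum_{i=1}^TR_i. \tag{7}$$

***Remark 1:*** The last two inequalities in (7) appear in [1, Theorem 2], together with the lower bound $T\min_iR_i$. That lower bound is incorrect. Let $L_1=\dots=L_T$ be one uniform bit, with $T\ge2$, Hamming distortion and zero budgets. The offline leakage is then $1$, whereas $T\min_iR_i=T$. The first inequality in (7) is a valid replacement.

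Stage-by-stage minimization need not minimize the total leakage. Let $\mathcal L^*_{\rm joint}(D)$ be the minimum of $I(\boldsymbol L;\boldsymbol U)$ over online mechanisms whose kernels are all admissible and feasible. This quantity can be bounded without a common past.

***Corollary 2:*** *For every choice of $q^{\rm up}$,*

$$\mathcal L^{\rm Markov}_{\rm lower}(D)\le\mathcal L^*_{\rm joint}(D)\le I_{q^{\rm up}}(\boldsymbol L;\boldsymbol U)\le\mathcal L^{\rm Markov}_{\rm upper}(D;q^{\rm up}).$$

This includes the privacy guarantee of [1, Corollary 1].

## V. A Counterexample for Separate Pasts

One may also read [1, Theorem 1] with each sum evaluated along its own sequential minimizers. The lower inequality remains true under this reading, by Theorem 2. The upper inequality does not.

***Proposition 1:*** *There is a time-homogeneous Markov trace of length $4$, with a symmetric 0–1 distortion function and zero budgets, such that for every choice of $q^{\rm on}$ and $q^{\rm up}$,*

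$$\mathcal L^*_{\rm online}(D;q^{\rm on})=5>4=\mathcal L^{\rm Markov}_{\rm upper}(D;q^{\rm up}).$$

Let $W,X,Y$ be independent uniform strings of $2$, $1$ and $2$ bits. The locations are of five distinct types: $w$, $(w,x)$, $(w,x,y)$, $y$, and one further location $*$. The true trace is

$$L_1=W,\qquad L_2=(W,X),\qquad L_3=(W,X,Y),\qquad L_4=Y.$$

Since the types are disjoint, one transition matrix generates this trace. The locations $y$ and $*$ may be taken to be absorbing.

Join each triple $(w,x,y)$ to $(w,x)$ and to $y$, and join each pair $(w,x)$ to $*$. Let $d(l,u)=0$ if $l$ and $u$ are equal or adjacent, and let $d(l,u)=1$ otherwise. With zero budgets, the user must report her location or one of its neighbors. Appendix E shows that the two sequential solutions behave as in Table I.

**TABLE I. Reports and stage values**

| Timestamp $i$ | Report under $q^{\rm on}$ | $b_i(q^{\rm on})$ | Report under $q^{\rm up}$ | $c_i(q^{\rm up})$ |
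|---|---|---|---|---|
| 1 | $W$ | 2 | $W$ | 2 |
| 2 | $*$ | 0 | $*$ | 0 |
| 3 | $(W,X)$ | 1 | $Y$ | 2 |
| 4 | reveals $Y$ | 2 | reveals $Y$ | 0 |

At timestamp 3, the online solution saves one bit by disclosing $X$ instead of $Y$. It must then disclose $Y$ anyway.

## VI. Conclusion and Future Work

For a common past, both Markov bounds of [1] follow from one chain of inequalities, with the mobility model applied at one end and the release restriction at the other. The lower bound holds for every past and for offline release. The upper sum, computed along its own minimizers, bounds the jointly optimal leakage but need not bound the leakage of a separately computed stage-by-stage solution. The distortion function in our counterexample is not a metric. We have not determined whether the same failure occurs for Hamming or Euclidean distortion.

## Appendix

### A. Proof of Theorem 1

Fix $q_1,\dots,q_{i-1}$. For any Markov kernel at timestamp $i$,

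$$
\begin{aligned}
A_i&\overset{(a)}{\le} I(L_i;U_i|\boldsymbol L^{i-1},\boldsymbol U^{i-1})\\
&\overset{(b)}{\le} B_i\\
&\overset{(c)}{\le} I(\boldsymbol L^i,\boldsymbol U^{i-2};U_i|U_{i-1})\overset{(d)}{=}C_i.
\end{aligned} \tag{8}
$$

By (2), each side of (a) is $H(L_i|L_{i-1})$ minus a conditional entropy of $L_i$, and on the right that entropy is conditioned on more. Steps (b) and (c) are (4), with $Z=\boldsymbol L^{i-1}$ and $Z=\boldsymbol U^{i-2}$. Step (d) is the restriction (3). Minimizing over the feasible Markov kernels and summing over $i$ proves the theorem when the admissible kernels are Markov.

Now let all kernels be admissible. This cannot increase $b_i(q)$, so the upper bound persists. For the lower bound, take a kernel attaining $b_i(q)$. Steps (a) and (b) did not use (3), so this kernel has $A_i\le b_i(q)$. Replace it by the Markov kernel $p(u_i|l_i,l_{i-1},u_{i-1})$ that it induces. The law of $(L_i,L_{i-1},U_{i-1},U_i)$ is unchanged, and hence so are $A_i$ and the distortion. Thus $a_i(q)\le b_i(q)$. ∎

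### B. Proof of Corollary 1

Sum (8) over $i$ and apply (5). ∎

### C. Proof of Theorem 2

*1) $a_i(q)=R_i^{\rm c}$:* By (2), $I(L_i;U_{i-1}|L_{i-1})=0$. Every feasible kernel therefore satisfies

$$A_i=I(L_i;U_i,U_{i-1}|L_{i-1})\ge I(L_i;U_i|L_{i-1})\ge R_i^{\rm c}.$$

Conversely, a kernel $k(u_i|l_i,l_{i-1})$ attaining $R_i^{\rm c}$ is Markov and is feasible after any past. Under this kernel, (2) shows that $(L_i,U_i)$ is independent of $U_{i-1}$ given $L_{i-1}$. Hence $A_i=R_i^{\rm c}$.

*2) The first inequality in (7):* For any $p(\boldsymbol u|\boldsymbol l)$ meeting the budgets,

$$
\begin{aligned}
I(\boldsymbol L;\boldsymbol U)&\overset{(e)}{=}\sum_i\big[H(L_i|L_{i-1})-H(L_i|\boldsymbol L^{i-1},\boldsymbol U)\big]\\
&\overset{(f)}{\ge}\sum_iI(L_i;U_i|L_{i-1})\ge\sum_iR_i^{\rm c}.
\end{aligned}
$$

Step (e) is the chain rule for the Markov chain $\boldsymbol L$. Step (f) keeps only $(L_{i-1},U_i)$ in the conditioning of the second entropy.

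*3) The remaining inequalities:* The mechanism $q^{\rm on}$ meets the budgets, and by (5) its leakage is $\mathcal L^*_{\rm online}(D;q^{\rm on})$. This gives the second inequality. For the third, use at timestamp $i$ a kernel $k(u_i|l_i)$ attaining $R_i$. It is admissible and feasible, so (4) gives

$$b_i(q^{\rm on})\le B_i\le I(\boldsymbol L^i,\boldsymbol U^{i-1};U_i)=I(L_i;U_i)=R_i.$$

Summing over $i$ completes the proof. ∎

### D. Proof of Corollary 2

Every online mechanism defines a conditional law $p(\boldsymbol u|\boldsymbol l)$, so the first inequality follows from (7). The kernels of $q^{\rm up}$ are Markov and feasible, which gives the second. Under $q^{\rm up}$ we have $C_i=c_i(q^{\rm up})$ for every $i$, so Corollary 1 gives the third. ∎

### E. Proof of Proposition 1

All statements about reports hold with probability one.

*1) Timestamp 1:* The location $W$ has no neighbors. Hence $U_1=W$ and $B_1=C_1=2$.

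*2) Timestamp 2:* Both objectives equal $1-H(X|W,U_2)$. Every permitted report other than $*$ determines $X$. The minimum is therefore $0$, and only $U_2=*$ attains it.

*3) Timestamp 3:* The objectives are

$$B_3=3-H(X,Y|W,U_3),\qquad C_3=5-H(W,X,Y|U_3).$$

The permitted reports are $(W,X)$, $Y$ and $(W,X,Y)$.

Given $W$, reports of these three types leave at most $4$, $2$ and $1$ possibilities for $(X,Y)$. Thus $B_3\ge1$, with equality exactly when $U_3=(W,X)$.

Without $W$, they leave at most $4$, $8$ and $1$ possibilities for $(W,X,Y)$. Thus $C_3\ge2$, with equality exactly when $U_3=Y$.

*4) Timestamp 4:* Every permitted report determines $Y$. After the first three reports of $q^{\rm on}$, every feasible kernel therefore gives $B_4=H(Y|W,X)=2$. After those of $q^{\rm up}$, the report $U_4=Y=U_3$ gives $C_4=0$.

Each minimum above is attained by a function of the current location. The calculation therefore holds for both choices of admissible kernels. The totals are $5$ and $4$. ∎
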